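# Frequent Subgraph Mining via Sampling: A Proof without Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequent subgraph mining can be approximated by mining a random sample of the dataset. The main theorem of Pellizzoni's thesis states that $O(\varepsilon^{-2}(v+\ln(1/\delta)))$ transactions suffice, where $v$ is any upper bound on the VC dimension of the patterns. The thesis derives this from the optimal $\varepsilon$-approximation theorem, whose standard proofs rest on packing bounds and chaining.

We give a short proof that uses neither. We show that keeping each point with probability $1/16$, at four times its weight, can lower a Rademacher sum only slightly. This is a computation in one variable, and a linear recurrence then gives the theorem with an explicit constant. The only result we quote without proof is the bounded differences inequality.

# Chapter 1. Introduction

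Collections of molecules, proteins and social interactions are commonly stored as graphs, and a basic way to study them is to list the subgraphs that occur in many of their members. Each occurrence test is an instance of subgraph isomorphism, so it pays to work on a small sample. The question is how large the sample must be for all pattern frequencies to be estimated accurately at once.

Pellizzoni [Pel22, Theorem 11] answers that
$$\frac{c}{\varepsilon^2}\left(v+\ln\frac1\delta\right)$$
transactions suffice for accuracy $\varepsilon$ and confidence $1-\delta$. Here $c$ is an absolute constant and $v$ bounds the VC dimension of the patterns. Theorems 7 and 8 of the thesis supply values of $v$. We take this sampling guarantee as the main theorem of the thesis, and prove it for general $v$ together with those two bounds.

Nearly all of the difficulty lies in a result that the thesis quotes from [HS11]: a sample of this size is an $\varepsilon$-approximation of any range space of VC dimension at most $v$. That is the step we simplify.

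## 1.1 Related work

Subsection 1.1.1 reviews the existing proofs, and Subsection 1.1.2 gives the sources of the ideas used here.

### 1.1.1 Uniform Deviation Bounds

The argument of Vapnik and Chervonenkis [VC71] gives the sample size above with an extra logarithmic factor. The optimal bound comes from work of Dudley [Dud78], Talagrand [Tal94] and Haussler [Hau95]. Li, Long and Srinivasan [LLS01] extended it to relative approximations.

The textbook proof (see [Ver18, Chapter 8]) uses symmetrization and concentration to reduce the problem to a bound on a Rademacher average. To prove that bound, it

1. turns the Sauer–Shelah lemma into a packing bound, by a separate sampling argument;
2. builds a net of the ranges at every scale;
3. writes each range as a telescoping sum of differences between net elements;
4. applies a maximal inequality at each scale and sums the results.

The last three steps are known as *chaining*.

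The closest work in purpose is that of Csikós and Mustafa [CM22], who give an elementary proof of the more general theorem of [LLS01]. They avoid symmetrization and need only Chernoff's bound for concentration. They first prove a weaker approximation theorem, deduce a packing lemma from it, prove a second approximation theorem by chaining, and compose the two. Recent optimal bounds for real-valued and partial classes [AHMW26, Zou26] also use covers and chaining.

### 1.1.2 Replacement and Subsampling

Exchanging independent variables one at a time is Lindeberg's method [Lin22]. Chatterjee [Cha05] applied it to maxima, smoothing them by the logarithm of a sum of exponentials. Our Lemma 3 is an instance of his method in which the one-variable average has a closed form. Korada and Montanari [KM11] used the same principle to compare sparse and dense random systems.

Recursions on the sample size appear in the halving construction of [MWW93], in [CM22, Section 3], and in the "sample size chaining" of Hanneke and Moran [HM26]. We are not aware of an earlier use of Lindeberg's method to remove the logarithm from the VC bound.

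## 1.2 Contributions

- We replace the four steps above by one comparison inequality (Lemma 3) and a linear recurrence (Theorem 2). The recurrence still runs over several scales, but it tracks only two numbers. No distance between ranges is introduced, and no range is approximated or decomposed.
- We obtain the main theorem of [Pel22] with $c=441$ (Theorem 3).

The other steps are standard, and we include them so that the whole proof can be checked here. The data-dependent Rademacher bounds in Chapter 4 of the thesis play no part in its Theorem 11, and we do not treat them.

## 1.3 Roadmap

Chapter 2 fixes notation and recalls two classical facts. Chapter 3 bounds the VC dimension of subgraphs. Chapter 4 contains the new argument, and Chapter 5 deduces the main theorem.

# Chapter 2. Preliminaries

Section 2.1 states the mining problem, Section 2.2 covers range spaces, and Section 2.3 gives the concentration inequality we use.

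## 2.1 Frequent Subgraph Mining

A dataset $\mathcal D$ is a nonempty finite collection of labelled graphs, called *transactions*, with repetitions allowed. The *pattern set* $\mathcal P$ is a nonempty, possibly infinite, set of nonempty connected labelled graphs. We write $P\subseteq G$, and say that $G$ contains $P$, if $P$ is isomorphic to an induced subgraph of $G$. Let $\phi_P(G)$ be $1$ in this case and $0$ otherwise.

The *frequency* $f_{\mathcal D}(P)$ is the average of $\phi_P$ over $\mathcal D$. For a threshold $\theta$, the mining task asks for
$$FG(\mathcal D,\mathcal P,\theta)=\{(P,f_{\mathcal D}(P)) : P\in\mathcal P,\ f_{\mathcal D}(P)\ge\theta\}.$$

**Definition 1.** A set of pairs $(P,\hat f(P))$ is an *absolute $\eta$-close approximation* to $FG(\mathcal D,\mathcal P,\theta)$ if

1. it lists every pattern with $f_{\mathcal D}(P)\ge\theta$;
2. it lists no pattern with $f_{\mathcal D}(P)<\theta-\eta$;
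3. every listed pattern satisfies $|\hat f(P)-f_{\mathcal D}(P)|\le\eta$.

## 2.2 Range Spaces

**Definition 2.** A *range space* $(X,R)$ consists of a finite set $X$ and a nonempty family $R$ of subsets of $X$. Its *projection* on $Y\subseteq X$ is $R|_Y=\{r\cap Y:r\in R\}$. The set $Y$ is *shattered* if $R|_Y=2^Y$. The *VC dimension* is the largest size of a shattered set.

Projection cannot increase the VC dimension. We use the Sauer–Shelah lemma [Sau72, She72] in the following form.

**Lemma 1.** *Let $(X,R)$ have $n$ points and VC dimension at most an integer $d$. Then $|R|\le(1+q)^nq^{-d}$ for every $0<q\le1$. In particular,*
$$\ln|R|\le qn+d\ln(1/q).$$

*Proof.* We use induction on $n$. If $n=0$ or $d=0$, then $|R|=1$, because two different ranges shatter a point on which they differ. Otherwise fix $x\in X$. Let $R'$ be the projection on $X\setminus\{x\}$, and let $R''$ consist of the sets $r\subseteq X\setminus\{x\}$ such that both $r$ and $r\cup\{x\}$ belong to $R$. If $R''$ shatters $Y$, then $R$ shatters $Y\cup\{x\}$. So $R''$ is empty or has VC dimension at most $d-1$, and
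$$|R|=|R'|+|R''|\le(1+q)^{n-1}\left(q^{-d}+q^{-d+1}\right)=(1+q)^nq^{-d}.\qquad\square$$

## 2.3 Bounded Differences

**Theorem 1** (McDiarmid [McD89])**.** *Let $Z$ be a function of $m$ independent random variables that changes by at most $1/m$ when any one of them is changed. Then, for every $s>0$,*
$$\mathbb P[Z>\mathbb E Z+s]\le e^{-2ms^2}.$$

# Chapter 3. VC Dimension of Subgraphs

This chapter recalls the two bounds on the VC dimension given in [Pel22, Theorems 7 and 8]. The counting argument is the one in the thesis, which adapts [RU14].

The range space of a dataset is $(\mathcal D,R_{\mathcal P})$, where $R_{\mathcal P}$ consists of the sets $\{G\in\mathcal D:P\subseteq G\}$ for $P\in\mathcal P$.

**Definition 3.** The *c-bound* is the largest $\ell$ such that $\mathcal D$ has $\ell$ different transactions, each containing at least $2^{\ell-1}$ distinct patterns. The *d-index* is the largest $\ell$ such that $\mathcal D$ has $\ell$ transactions, each with at least $\ell$ nodes, none of which contains another.

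**Lemma 2.** *The VC dimension of $(\mathcal D,R_{\mathcal P})$ is at most the c-bound and at most the d-index.*

*Proof.* Let $\mathcal A$ be a shattered set of $\ell\ge1$ transactions, and let $G\in\mathcal A$. Some pattern occurs in $G$ and in no other member of $\mathcal A$, so no other member contains $G$. The $2^{\ell-1}$ subsets of $\mathcal A$ that include $G$ are cut out by pairwise non-isomorphic patterns, all contained in $G$. This gives the first bound. Since $G$ has at most $2^{|V_G|}-1$ nonempty induced subgraphs, it also gives $|V_G|\ge\ell$, and hence the second bound. $\square$

# Chapter 4. Rademacher Averages of Range Spaces

Let $(X,R)$ be a range space with $n$ points. For $z\in\mathbb R^X$ write $z(r)=\sum_{i\in r}z_i$. With $\sigma=(\sigma_i)_{i\in X}$ a vector of independent uniform signs, define the unnormalized Rademacher average
$$W(R)=\mathbb E\max_{r\in R}\sigma(r).$$

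We will show that $W(R)=O(\sqrt{nd})$ when the VC dimension is at most $d$. The quantity $\sqrt{nd}$ is unchanged if we divide $n$ by $16$ and multiply the result by $4$. Section 4.1 shows that the corresponding operation on range spaces can lower $W$ only by a small error, and Section 4.2 adds up the errors.

## 4.1 Comparison with a Subsample

**Lemma 3.** *Let $Y$ include each point of $X$ independently with probability $1/16$. For every $0<t\le1$,*
$$W(R)\le4\,\mathbb E_Y W(R|_Y)+\frac{\ln|R|}{t}+\frac{nt^3}{3}.$$

*Proof.* The function $\Phi(z)=\ln\sum_{r\in R}e^{z(r)}$ satisfies
$$\max_{r\in R}z(r)\le\Phi(z)\le\max_{r\in R}z(r)+\ln|R|.\tag{1}$$
Take $Y$ independent of $\sigma$. Put $\xi_i=4\sigma_i$ for $i\in Y$ and $\xi_i=0$ otherwise. We turn $t\sigma$ into $t\xi$ one coordinate at a time.

With all coordinates except $z_i$ fixed, $\Phi$ equals a constant plus
$$g(z_i)=\ln(1-p+pe^{z_i})$$
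for some $p\in[0,1]$. We have $g(0)=0$, and multiplying out gives
$$\frac{g(s)+g(-s)}2=\frac12\ln\left(1+4p(1-p)\sinh^2\frac s2\right).$$
Let $u=4p(1-p)\sinh^2(t/2)$. Since $\sinh$ is convex on $[0,\infty)$ and vanishes at $0$,
$$\sinh(2t)\ge4\sinh(t/2)\qquad\text{and}\qquad u\le t^2\sinh^2(1/2)\le0.28\,t^2.$$
Using $x-x^2/2\le\ln(1+x)\le x$ for $x\ge0$, we obtain
$$\mathbb E\,g(t\sigma_i)=\frac{\ln(1+u)}2\le\frac u2,
\qquad
\mathbb E\,g(t\xi_i)\ge\frac{\ln(1+16u)}{32}\ge\frac u2-4u^2.$$
The coordinates are independent at every stage, so each replacement lowers the expectation of $\Phi$ by at most $4(0.28\,t^2)^2\le t^4/3$. Together with (1), this gives
$$tW(R)\le\mathbb E\,\Phi(t\sigma)\le\mathbb E\,\Phi(t\xi)+\frac{nt^4}3\le t\,\mathbb E\max_{r\in R}\xi(r)+\ln|R|+\frac{nt^4}3.$$
Finally, $\xi(r)=4\sigma(r\cap Y)$, so $\mathbb E\max_r\xi(r)=4\,\mathbb E_YW(R|_Y)$. Dividing by $t$ completes the proof. $\square$

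## 4.2 Bounding the Rademacher Average

**Theorem 2.** *If $(X,R)$ has $n$ points and VC dimension at most an integer $d$, then $W(R)\le10\sqrt{nd}$.*

*Proof.* For an integer $j\ge1$, apply Lemma 3 with $t=2^{-j}$ and Lemma 1 with $q=t^4$. Since $4\ln2<3$,
$$W(R)\le4\,\mathbb E_YW(R|_Y)+\tfrac43\,8^{-j}n+3j\,2^jd.\tag{2}$$
Define
$$a_0=\tfrac12,\quad b_0=0,\qquad a_j=a_{j-1}+\tfrac43\,2^{-j},\quad b_j=b_{j-1}+3j\,2^{-j}.$$
We claim that every range space of VC dimension at most $d$, on any number $n\ge0$ of points, satisfies
$$W(R)\le a_j4^{-j}n+b_j4^jd\qquad\text{for all }j\ge0.\tag{3}$$

For $j=0$ this holds because $\sigma(r)$ is at most the number of positive signs, whose mean is $n/2$. For $j\ge1$, apply the case $j-1$ to $(Y,R|_Y)$. As $\mathbb E|Y|=n/16$,
$$4\,\mathbb E_YW(R|_Y)\le a_{j-1}4^{-j}n+b_{j-1}4^jd.$$
Substituting this into (2) proves (3).

Since $\sum_{j\ge1}2^{-j}=1$ and $\sum_{j\ge1}j2^{-j}=2$, we have $a_j\le2$ and $b_j\le6$ for all $j$. If $1\le d\le n$, choose $j\ge0$ so that $x=4^j\sqrt{d/n}$ lies in $[1/4,1]$. Then (3) gives
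$$W(R)\le\left(\frac2x+6x\right)\sqrt{nd}\le10\sqrt{nd},$$
because the convex function $2/x+6x$ takes the values $9.5$ and $8$ at the endpoints. If $d>n$, the bound $W(R)\le n/2$ suffices. If $d=0$, there is a single range and $W(R)=0$. $\square$

# Chapter 5. Application to Frequent Subgraph Mining

We now deduce the main theorem by the usual symmetrization and concentration argument.

**Theorem 3** ([Pel22, Theorem 11], with an explicit constant)**.** *Let $v\ge1$ be an upper bound on the VC dimension of $(\mathcal D,R_{\mathcal P})$, let $0<\varepsilon,\delta<1$, and put*
$$m=\min\left\{|\mathcal D|,\ \left\lceil\frac{441}{\varepsilon^2}\left(v+\ln\frac1\delta\right)\right\rceil\right\}.$$
*If $m=|\mathcal D|$, let $\mathcal S=\mathcal D$. Otherwise let $\mathcal S$ consist of $m$ independent uniform draws from $\mathcal D$. With probability at least $1-\delta$,*
$$|f_{\mathcal S}(P)-f_{\mathcal D}(P)|\le\varepsilon\qquad\text{for all }P\in\mathcal P.\tag{4}$$
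*In that case, for every $\theta$, the set $FG(\mathcal S,\mathcal P,\theta-\varepsilon)$ is an absolute $2\varepsilon$-close approximation to $FG(\mathcal D,\mathcal P,\theta)$.*

By Lemma 2, the c-bound or the d-index can serve as $v$.

*Proof.* If $m=|\mathcal D|$, then (4) is trivial, so let $\mathcal S=(G_1,\dots,G_m)$ be random. Consider the range space on $\{1,\dots,m\}$ with ranges
$$R_{\mathcal S}=\bigl\{\{i:P\subseteq G_i\}:P\in\mathcal P\bigr\}.$$
A shattered set of indices corresponds to distinct transactions that are shattered by $R_{\mathcal P}$. Hence $R_{\mathcal S}$ has VC dimension at most $v$, and Theorem 2 gives $W(R_{\mathcal S})\le10\sqrt{mv}$.

Let $Z_\pm=\sup_P\pm(f_{\mathcal S}(P)-f_{\mathcal D}(P))$, and let $(G'_1,\dots,G'_m)$ be an independent copy of $\mathcal S$. For either sign,
$$\begin{aligned}
m\,\mathbb EZ_\pm
&\le\mathbb E\sup_P\sum_{i=1}^m\pm\bigl(\phi_P(G_i)-\phi_P(G_i')\bigr)\\
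&=\mathbb E\sup_P\sum_{i=1}^m\sigma_i\bigl(\phi_P(G_i)-\phi_P(G_i')\bigr)\\
&\le2\,\mathbb E\,W(R_{\mathcal S})\le20\sqrt{mv}.
\end{aligned}$$
The first line is Jensen's inequality. The second holds because exchanging $G_i$ with $G_i'$ preserves the joint distribution. The third splits the supremum in two and uses the symmetry of $\sigma$.

Changing one $G_i$ changes $Z_\pm$ by at most $1/m$. Applying Theorem 1 to both signs shows that, with probability at least $1-\delta$,
$$\sup_P|f_{\mathcal S}(P)-f_{\mathcal D}(P)|\le20\sqrt{\frac vm}+\sqrt{\frac{\ln(2/\delta)}{2m}}.\tag{5}$$
Put $L=v+\ln(1/\delta)$. Since $v\le L$ and $\ln(2/\delta)\le2L$, the right side is at most $21\sqrt{L/m}\le\varepsilon$. This proves (4).

Now assume (4). A pattern with $f_{\mathcal D}(P)\ge\theta$ has $f_{\mathcal S}(P)\ge\theta-\varepsilon$, so it is listed. A listed pattern has $f_{\mathcal D}(P)\ge\theta-2\varepsilon$. Every reported frequency is within $\varepsilon$ of the true one. All three conditions of Definition 1 therefore hold with $\eta=2\varepsilon$. $\square$

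**Observation 1.** The thesis does not single out the degenerate value $v=0$. The proof above also covers this value when $\delta\le1/2$, and (5) holds for every $\delta$. Some restriction on $\delta$ is then necessary, whatever the constant $c$. Take two transactions and a single pattern that occurs in exactly one of them, with $\theta=1/2$ and $\varepsilon=1/4$. For $v=0$ and $\delta=e^{-\varepsilon^2/c}$, the prescribed sample has one transaction, and the estimated frequency is always off by $1/2$. It thus never satisfies (4). With $\varepsilon=1/8$ instead, the output is never a $2\varepsilon$-close approximation either.

**Observation 2.** The proof of (4) uses nothing about graphs, so it also proves the $\varepsilon$-approximation theorem quoted as Theorem 2 in [Pel22]. Nor does the proof of (5) use the uniformity of the draws. It applies to any discrete generating distribution, with $f_{\mathcal D}(P)$ replaced by the probability of containing $P$, provided that $v$ bounds the VC dimension on the support.

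# Chapter 6. Conclusions

We proved the sampling guarantee of [Pel22] without packing numbers, nets or chaining. The logarithmic factor of the classical VC bound is removed by comparing a Rademacher sum with its rescaled version on a random subsample, one coordinate at a time. We chose the constants to keep the computation short. The value $441$ is far above the value of about $0.5$ that the thesis cites on experimental grounds, and our proof does not justify the latter.

# Bibliography

[AHMW26] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[Cha05] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

[CM22] M. Csikós and N. H. Mustafa. Optimal approximations made easy. *Information Processing Letters*, 176, 2022. arXiv:2008.08970.

[Dud78] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6(6):899–929, 1978.

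[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232, 1995.

[HM26] S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

[HS11] S. Har-Peled and M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete & Computational Geometry*, 45(3):462–496, 2011.

[KM11] S. B. Korada and A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Transactions on Information Theory*, 57(4):2440–2450, 2011.

[Lin22] J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225, 1922.

[LLS01] Y. Li, P. M. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62(3):516–527, 2001.

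[McD89] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[MWW93] J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13(4):455–466, 1993.

[Pel22] P. Pellizzoni. *Frequent Subgraph Mining via Sampling with Rigorous Guarantees*. Master's thesis, supervised by F. Vandin, University of Padova, 2022.

[RU14] M. Riondato and E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. *ACM Transactions on Knowledge Discovery from Data*, 8(4), 2014.

[Sau72] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

[She72] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41(1):247–261, 1972.

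[Tal94] M. Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22(1):28–76, 1994.

[VC71] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280, 1971.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Zou26] L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
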